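# EXP3++ with a Constant Learning Rate in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The EXP3++ algorithm of Seldin and Slivkins uses exploration to control stochastic regret and a vanishing learning rate to control adversarial regret. It performed better in their experiments with the learning rate set to one, but that choice forfeits the adversarial analysis. We ask how much protection is really lost. We prove that with any constant learning rate the algorithm still has polynomially sublinear regret on every oblivious loss sequence. With uniform exploration of order $T^{-1/2}$ and learning rate one, the regret exponent is exactly $3/4$ on Bernoulli losses whose means vary arbitrarily while staying away from zero. On general sequences it is at most $7/8$ and, already for two arms, strictly above $3/4$. Consequently, replacing each observed loss by a coin flip improves the worst-case regret by a power of $T$. The protection disappears against an adaptive adversary, or when the learning rate exceeds a constant multiple of $\ln T$.

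## 1. Introduction

The regret analysis of EXP3 (Auer et al., 2002) contains a term of order $\eta KT$, where $\eta$ is the learning rate, $K$ the number of arms and $T$ the horizon. It says nothing unless $\eta$ vanishes. Seldin & Slivkins (2014) added per-arm exploration parameters to EXP3 and observed that these control the stochastic regret however large $\eta$ is. They tried an "accelerated" version with $\eta=1$, found that it performed better, and pointed out that it lacks an adversarial guarantee.

We show that exploration also controls the adversarial regret. A large learning rate is harmful only when the two best loss estimates are nearly tied. An oblivious adversary does not see the estimation noise, so ties that it produces reliably must also occur simultaneously in two independent runs of the algorithm. The difference between the two runs is a martingale, and simultaneous ties push the runs apart. This bounds the cost of ties by roughly the geometric mean of $T$ and the estimation error, for any exploration rule.

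One might then expect the regret to be of the order of the estimation error itself, as it is for a perturbed leader. We prove that this is true for Bernoulli losses and false in general. The noise of an importance-weighted estimate depends on which arm is leading. With real-valued losses, an adversary can use this dependence to steer the estimates towards ties without observing them, gaining a constant factor at each of logarithmically many scales.

Later work on EXP3++ and its relatives keeps a vanishing learning rate (Seldin & Lugosi, 2017; Zimmert & Seldin, 2021; Durmann & Kleber, 2026). Constant step sizes have been analyzed in stochastic bandits (Mei et al., 2024) and in self-play (Bailey & Piliouras, 2019). Our rates are of course slower than the minimax rate $\sqrt{KT}$. They concern an algorithm for which, as far as we know, the literature gives only the trivial bound $T$.

The closest idea is that noise can replace regularization. With full information, this is known for random-walk perturbations (Devroye et al., 2013), dropout (van Erven et al., 2014), subsampling (Li & Tewari, 2017), and Gaussian-perturbed exponential weights with a constant learning rate (Voitovych et al., 2026). Van Erven et al. also found it useful to make the losses binary. In these works the noise is added on purpose and does not depend on the learner's state. Ours does, and such martingales can concentrate much more than random walks (Gurel-Gurevich et al., 2014). Our two-run lemma is a discrete relative of Krylov's (1976) estimate for diffusions. Our lower bound for real-valued losses was suggested by the singular diffusions of Fabes & Kenig (1981).

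## 2. Problem Setting

There are $K\ge2$ arms and $T\geq 2$ rounds. In round $t$ the algorithm plays an arm $A_t$ and sees only its loss $\ell_t^{A_t}\in[0,1]$. The regret is

$$R(T)=\mathbb E\sum_{t\le T}\ell_t^{A_t}-\min_a\mathbb E\sum_{t\le T}\ell_t^a .$$

**Adversarial regime.** The losses are arbitrary, possibly random, and are fixed before play.

**Bernoulli regime.** The losses are independent Bernoulli variables. Their means $\mu_t^a$ form an arbitrary fixed array in $[\mu_0,1]$, where $\mu_0>0$. There is no restriction on how often the means change.

**Adaptive regime.** The losses may depend on earlier actions. This regime appears only in Theorem 5.

**Notation.** We write $\mathbb E_t$ for expectation given the first $t-1$ rounds, and $\Delta X_t=X_t-X_{t-1}$. The positive constants $c,C$ may change between lines. We put

$$\theta=\min\{1,\eta\},\qquad w=4+\frac{\ln(K^2T)}{\eta},\qquad \beta_t=\frac12\sqrt{\frac{\ln K}{tK}} .$$

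## 3. Main Results

**Algorithm 1.** EXP3++ with a fixed learning rate $\eta\in(0,\infty]$. Start from $\tilde L_0=0$. In round $t$:

1. Choose $\varepsilon_t(a)\in[0,1/(2K)]$ using past observations.
2. Let $\rho_t(a)\propto e^{-\eta\tilde L_{t-1}(a)}$ and $p_t(a)=\big(1-\sum_b\varepsilon_t(b)\big)\rho_t(a)+\varepsilon_t(a)$.
3. Draw $A_t\sim p_t$. Set $\tilde\ell_t^a=\ell_t^a\mathbb 1\{A_t=a\}/p_t(a)$ and $\tilde L_t=\tilde L_{t-1}+\tilde\ell_t$.

For $\eta=\infty$, the distribution $\rho_t$ is uniform on the minimizers of $\tilde L_{t-1}$, and we require $\varepsilon_t(a)>0$. *Uniform exploration* means $\varepsilon_t(a)=\varepsilon>0$ for all $t$ and $a$. Seldin and Slivkins cap the exploration at $\beta_t$, so $\varepsilon=\beta_T$ is our main example.

### Adversarial Regime

**Theorem 1.** *Consider any exploration rule, and let $\varepsilon\ge0$ be a lower bound on all $\varepsilon_t(a)$. Put $\Gamma=\min\{2(e^{2\eta}-1),\varepsilon^{-1/2}\}$ and $\mathcal E=\max_a\mathbb E|\tilde L_T(a)-\sum_t\ell_t^a|$. Then $\mathcal E\le\sqrt{T/\varepsilon}$ and*

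$$R(T)\le\frac{\ln K}{\eta}+1+\mathbb E\sum_{t,a}\varepsilon_t(a)+5\Gamma K^2\sqrt{wT\mathcal E}.$$

For fixed $K$ and $\eta=1$, uniform exploration gives $O(T^{7/8}\sqrt{\ln T})$ at $\varepsilon=\beta_T$, and $O(T^{4/5}\sqrt{\ln T})$ at $\varepsilon=T^{-1/5}$.

The next result treats the anytime rule in Theorem 3 of Seldin & Slivkins (2014):

$$\varepsilon_t(a)=\min\Big\{\frac1{2K},\ \beta_t,\ \frac{c_0(\ln t)^2}{t\,\hat\Delta_{t-1}(a)^2}\Big\},\qquad \hat\Delta_t(a)=\min\Big\{1,\frac{\tilde L_t(a)-\min_b\tilde L_t(b)}t\Big\},\tag{1}$$

with $c_0\ge18$. Their experiments used a heuristic variant of this rule, which we do not analyze.

**Theorem 2.** *For fixed $K$, $c_0$ and $\eta<\infty$, rule (1) gives $R(T)=O(T^{15/16}\sqrt{\ln T})$ in the adversarial regime.*

Their polylogarithmic stochastic bound applies to this same algorithm with $\eta=1$.

### Bernoulli Regime

**Theorem 3.** *Fix $K$, $\mu_0$ and $\gamma>0$. With uniform exploration and any $\eta\in(0,\infty]$, the regret in the Bernoulli regime satisfies*

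$$R(T)\le\frac{\ln K}\eta+C\,T^\gamma\Big(\varepsilon T+\sqrt{T/\varepsilon}\Big).$$

*If $\theta\sqrt{\varepsilon T}\ge C\ln T$, some array of means in $\{1/2,1\}$ gives $R(T)\ge c(\varepsilon T+\sqrt{T/\varepsilon})$.*

At $\varepsilon=\beta_T$ the exponent is therefore $3/4$ for all learning rates from $CT^{-1/4}\ln T$ to $\infty$.

Any fixed loss sequence reduces to this regime. Feed the algorithm a Bernoulli variable of mean $(1+\ell_t^{A_t})/2$ in place of its observation. The true regret is twice the regret on these bits, so the upper bound holds up to a factor of two.

### Limits of the Guarantees

Without that rounding, the bound of Theorem 3 fails by a power.

**Theorem 4.** *There are absolute constants $\alpha,c,C>0$ with the following property. Let $K=2$ and $\eta\ge1$, and use uniform exploration with $C(\ln T)^2/T\le\varepsilon\le c$. Then some fixed loss sequence gives*

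$$R(T)\ge c\Big(\frac{\varepsilon T}{\ln^2T}\Big)^{\alpha}\sqrt{T/\varepsilon}.$$

**Theorem 5.** *Let $K=2$ and use uniform exploration.*

*(i) For $\eta=1$, an adaptive adversary forces $R(T)\ge(T-1)/50$.*

*(ii) For $\varepsilon\le\beta_T$, $\eta\ge8\ln T$ and large $T$, some fixed sequence gives $R(T)\ge T/4$.*

At $\varepsilon=\beta_T$, Theorem 1 is sublinear for $1\le\eta\le(\ln T)/17$. Thus the learning rate at which the algorithm breaks down has order $\ln T$.

## 4. Proofs

Let $\tilde\Delta_t(a)=\tilde L_{t-1}(a)-\min_b\tilde L_{t-1}(b)$. A *leader* is an arm with $\tilde\Delta_t(a)=0$, and $i_t$ denotes one of them. Arms $a\ne b$ are *tied* if $\tilde\Delta_t(a),\tilde\Delta_t(b)\le w$. Let $\tau_t(a,b)$ indicate this event, and let $\tau_t$ indicate that some pair is tied.

We have $p_t\ge\rho_t/2$. Hence a leader has probability at least $1/(2K)$, and $\min_a\tilde L_t(a)$ rises by at most $2K$ per round. In an untied round,

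$$1-\rho_t(i_t)\le Ke^{-\eta w}=e^{-4\eta}/(KT).\tag{2}$$

The leader's estimate then rises by at most $4$, so it remains the leader.

### The Adversarial Regime

We use the mixability gap of de Rooij et al. (2014). Let $\Phi(L)=-\eta^{-1}\ln\sum_ae^{-\eta L(a)}$, read as $\min_aL(a)$ when $\eta=\infty$. Put $\omega_t=\langle\rho_t,\tilde\ell_t\rangle-\Phi(\tilde L_t)+\Phi(\tilde L_{t-1})$. Concavity gives $\omega_t\ge0$, and

$$\sum_t\langle\rho_t,\tilde\ell_t\rangle=\sum_t\omega_t+\Phi(\tilde L_T)+\frac{\ln K}\eta.\tag{3}$$

**Lemma 6.** *In the setting of Theorem 1,*

$$R(T)\le\frac{\ln K}\eta+1+\mathbb E\sum_{t,a}\varepsilon_t(a)+\sum_t\sum_{a\ne b}\mathbb E\Big[\ell_t^a\min\big\{\Gamma\sqrt{1-p_t(a)},\,2\theta\big\}\tau_t(a,b)\Big].$$

*Proof.* Condition on the losses. By (3), unbiasedness and $\Phi\le\min$, it suffices to bound $\sum_t\mathbb E\omega_t$.

Fix $a$ and write $p=p_t(a)$, $\rho=\rho_t(a)$. Let $\rho(y)$ be the weight of $a$ after adding $y$ to its estimate. If $a$ is played, then $\omega_t=\int_0^{\ell_t^a/p}(\rho-\rho(y))\,dy$. So $a$ contributes at most $\ell_t^ad$ to $\mathbb E_t\omega_t$, where $d=\rho-\rho(1/p)$. For finite $\eta$,

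$$d=\frac{\rho(1-\rho)(1-e^{-\eta/p})}{1-\rho+\rho e^{-\eta/p}}\le\min\big\{\rho,\ 2\eta,\ (1-\rho)(e^{\eta/p}-1)\big\}.$$

In particular $d\le2\theta$. If $p\le1/2$, then $d\le4\eta(1-p)$. If $p>1/2$, then $1-\rho\le2(1-p)$ gives $d\le2(e^{2\eta}-1)(1-p)$. Also $d\le1\le\sqrt{(1-p)/\varepsilon}$, which covers $\eta=\infty$. Therefore $d\le\Gamma\sqrt{1-p}$.

If $a$ is tied with no arm, either $\rho\le e^{-\eta w}$ or $a$ leads an untied round. In both cases $d\le1/(KT)$ by (2), and $d=0$ when $\eta=\infty$. These terms sum to at most $1$. ∎

**Lemma 7 (two runs).** *Fix the losses, arms $a\ne b$, and an interval $I$ of rounds. Condition on the history before $I$. Then*

$$\sum_{t\in I}\mathbb E\Big[\ell_t^a\sqrt{1-p_t(a)}\,\tau_t(a,b)\Big]\le\sqrt{12\,w|I|\,\mathcal E_I},\qquad \mathcal E_I=\mathbb E\Big|\sum_{t\in I}(\tilde\ell_t^a-\ell_t^a-\tilde\ell_t^b+\ell_t^b)\Big|.$$

*Proof.* Continue the history in two independent runs on the same losses. Let $X_t$ be the difference between their values of $\tilde L_t(a)-\tilde L_t(b)$. The means cancel, so $X$ is a martingale started at zero.

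Let $f(x)=x^2/(6w)$ for $|x|\le3w$, and $f(x)=|x|-3w/2$ otherwise. The function

$$B(y)=f(X_{t-1}+y)-f(X_{t-1})-f'(X_{t-1})y$$

is convex, nonnegative, and nonincreasing for $y\le0$. Moreover $\mathbb E_t\Delta f(X_t)=\mathbb E_tB(\Delta X_t)$.

Suppose $a,b$ are tied in both runs, so that $|X_{t-1}|\le2w$. Given that the first run does not play $a$, the mean of $\Delta X_t$ is

$$-\frac{\ell_t^b}{1-p_t(a)}-(\ell_t^a-\ell_t^b)\le-\ell_t^a .$$

Jensen's inequality gives

$$\mathbb E_tB(\Delta X_t)\ge(1-p_t(a))B(-\ell_t^a)=(1-p_t(a))(\ell_t^a)^2/(6w).$$

By independence of the runs and the Cauchy–Schwarz inequality,

$$6w\,\mathbb E\Delta f(X_t)\ge\mathbb E\big[(\ell_t^a)^2(1-p_t(a))\tau_t(a,b)\big]\,\mathbb E\tau_t(a,b)\ge\Big(\mathbb E\big[\ell_t^a\sqrt{1-p_t(a)}\,\tau_t(a,b)\big]\Big)^2 .$$

Since $f(x)\le|x|$, the left sides sum to at most $12w\mathcal E_I$. Apply Cauchy–Schwarz over $t$. ∎

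*Proof of Theorem 1.* Given the losses, the errors $\tilde\ell_t^a-\ell_t^a$ are martingale differences of variance at most $1/\varepsilon$. This bounds $\mathcal E$. Now combine Lemmas 6 and 7 with $I=\{1,\dots,T\}$ and $\mathcal E_I\le2\mathcal E$. For random losses, average using concavity of the square root. ∎

*Proof of Theorem 2.* Exploration costs $O(\sqrt T)$, and so do the first $O(\sqrt T)$ rounds of the last sum in Lemma 6. Cover the other rounds by dyadic ranges $(S,2S]$ with $S\ge\sqrt T$. In such a range, (1) gives

$$1/p_t(a)\le C\big(\sqrt S+\tilde\Delta_t(a)^2/S\big).$$

Cut the range into $O(S^{1/4})$ intervals of at most $n=S^{3/4}$ rounds, and condition on the start of one. An arm that starts with $\tilde\Delta>2Kn+w$ is never tied in this interval.

For any other arm, let $Y_t$ be its estimation error accumulated in the interval. Then $\tilde\Delta_t(a)\le Cn+|Y_{t-1}|$, and

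$$\mathbb EY_t^2\le(1+C/S)\,\mathbb EY_{t-1}^2+C\sqrt S .$$

Hence $\mathbb EY_t^2\le Cn\sqrt S$, and $\mathcal E_I\le CS^{5/8}$ for every pair that can be tied. By Lemma 7, the interval costs $O(\sqrt w\,S^{11/16})$. Summing over intervals and ranges proves the theorem. ∎

### Tools for Independent Losses

Assume uniform exploration and independent losses with means $\mu_t^a$. Rescale by setting

$$Z_t=\varepsilon\tilde L_t,\qquad z_t=\varepsilon\sum_{s\le t}\mu_s,\qquad M_t=Z_t-z_t,\qquad m_t=\min_aZ_t(a).$$

The *length* of a set $I$ of rounds is $\|I\|=\varepsilon|I|$. Each $M(a)$ is a martingale with increments bounded by $1$ and conditional variances at most $\varepsilon$. Also $0\le\Delta m_t\le2K\varepsilon$ and $\mathbb E_t\Delta m_t\le\varepsilon$.

By (2), non-leaders in an untied round have probabilities in $[\varepsilon,\varepsilon+1/T]$. Direct computation gives

$$\begin{aligned}\mathbb E_t[\Delta M_t(a)\Delta M_t(b)]&=\varepsilon\,\mathbb E[(\ell_t^a)^2]\,\mathbb 1\{a=b\ne i_t\}+O(\varepsilon^2+1/T+\varepsilon\tau_t),\\ \mathbb E_t\Delta m_t&=\varepsilon\mu_t^{i_t}+O(\varepsilon\tau_t).\end{aligned}\tag{4}$$

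One arm of every tied pair has probability at most $1/2$, and its current loss is independent of the past. If all means in $I$ are at least $\mu_0$, Lemma 7 with $\mathcal E_I\le2\sqrt{|I|/\varepsilon}$ therefore gives, from any starting history,

$$\mathbb E\Big[\varepsilon\sum_{t\in I}\tau_t\Big]\le CK^2\mu_0^{-1}\sqrt w\,\|I\|^{3/4}.\tag{5}$$

We use two published inequalities. Let $S$ be a martingale started at zero with increments bounded by $2$. Its *variation* $V$ is the sum of its conditional variances.

- **Freedman (1975).** If $V\le n$ surely, then $\mathbb P(\max_t|S_t|\ge y)\le2\exp\big(-y^2/(2n+4y/3)\big)$.
- **Heyde & Brown (1970).** With $v=\mathbb EV$, the Kolmogorov distance between the final value of $S$ and $\mathcal N(0,v)$ is at most $C(\operatorname{Var}(V)/v^2+1/v)^{1/5}$. See Theorem 1.1 in Mourrat (2013), with $p=2$.

### The Bernoulli Regime

Here constants depend on $K,\mu_0,\gamma$, and $T$ is large. Put

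$$\lambda=T^{\gamma/20},\qquad\delta=\lambda^{-3},\qquad\Lambda=\ln^2T .$$

For the upper bound we may assume $\varepsilon\le\delta$ and $\varepsilon T\ge1/\delta$, since otherwise it exceeds $T$. The errors in (4) are then $O(\varepsilon(\delta+\tau_t))$.

Let $\mathcal G$ be the event that the following hold on every interval $I$, with $n=\max\{1,\|I\|\}$:

- the martingales $M(a)$ and $m_t-\sum_{s\le t}\mathbb E_s\Delta m_s$ move by at most $\Lambda\sqrt n$;
- the tied rounds have length at most $\Lambda\theta^{-1/2}n^{3/4}$.

We have $\mathbb P(\mathcal G^c)\le T^{-10}$. The first item follows from Freedman's inequality. For the second, let $A$ be the bound in (5), which also holds for every suffix of $I$. Markov's inequality at successive stopping times shows that the tied length exceeds $k(2A+1)$ with probability at most $2^{-k}$. The same argument applies to future intervals conditionally on any history.

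We first show that three estimates are rarely close at once.

**Lemma 8.** *Let $a,b,e$ be distinct arms, $G\ge\lambda/\theta$ and $|o|\le G^2$. For every round $s$,*

$$\mathbb P\big(\mathcal G,\ |Z_s(a)-Z_s(b)-o|\le G,\ |Z_s(a)-Z_s(e)|\le G\big)\le C\Lambda G/\sqrt{\varepsilon s}.$$

*Proof.* Put $N=\varepsilon s$ and assume $G^2\le N$. On $\mathcal G$, the value $Z_s(a)$ lies within $G$ of one of $O(\Lambda\sqrt N/G)$ fixed points $h_a$. Fix such a point, and put $h_b=h_a-o$ and $h_e=h_a$. It suffices to bound by $CG^2/N$ the probability of

$$\mathcal A=\mathcal G\cap\{|Z_s(j)-h_j|\le2G\text{ for }j=a,b,e\}.$$

For $q\le s$ and $j\in\{a,b,e\}$, define

$$\sigma^2=G^2+\varepsilon(s-q),\qquad v_j=z_s(j)-z_q(j)+4G^2,\qquad y_j=M_q(j)+z_s(j)-h_j,$$

$$H=h_a+3G^2-m_q,\qquad W_q=\sqrt H\,\prod_jv_j^{-1/2}\exp\big(-y_j^2/(2v_j)\big).$$

Each $v_j$ is of order $\sigma^2$. Set $W$ to zero from the first time that some $|y_j|>2\Lambda\sigma$. This never happens on $\mathcal A$. Before it happens, the identity

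$$h_a+3G^2-Z_q(j)=v_j-y_j+(h_a-h_j-G^2)$$

has two consequences. Taking $j=a$ gives $H\ge c\sigma^2$. If the leader $i=i_{q+1}$ is one of the three arms, taking $j=i$ gives $H\le v_i+2\Lambda\sigma$.

Write $\xi_j=\Delta M_{q+1}(j)$ and $\mu_j=\mu_{q+1}^j$. Taylor's formula gives

$$\Delta\ln W_{q+1}=-\frac{\Delta m_{q+1}}{2H}+\sum_j\Big(\frac{\varepsilon\mu_j-\xi_j^2}{2v_j}-\frac{\varepsilon\mu_jy_j^2}{2v_j^2}-\frac{y_j\xi_j}{v_j}\Big)+O(\varepsilon\Lambda^3/\sigma^3),$$

unless $W_{q+1}$ is set to zero. This quantity is $O(\Lambda/\sigma)$. Expand its exponential to second order, and use $\mathbb E_{q+1}|\xi_j|^3\le\varepsilon$ and (4). The terms of non-leaders cancel, leaving

$$\frac{\mathbb E_{q+1}W_{q+1}}{W_q}\le1-\frac{\varepsilon\mu_i}{2H}+\mathbb 1\{i\in\{a,b,e\}\}\frac{\varepsilon\mu_i}{2v_i}+Cu_q\le1+C'u_q,$$

where $u_q=\varepsilon\Lambda^3/\sigma^3+\varepsilon\Lambda^2(\delta+\tau_{q+1})/\sigma^2$.

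Thus $W_q\exp(-C'\sum_{k<q}u_k)$ is a nonnegative supermartingale. On $\mathcal G$, summing over dyadic ranges of $\sigma^2$ gives

$$\sum_qu_q\le C\big(\Lambda^3/G+\Lambda^2\delta\ln T+\Lambda^3(\theta G)^{-1/2}\big)\le1.$$

Finally, $W_0\le C/N$, whereas $W_s\ge c/G^2$ on $\mathcal A$. Markov's inequality finishes the proof. ∎

Now fix arms $a\ne b$ and an interval $I=(s,s']$ of length in $[n/2,n]$, where $n\ge\lambda^{13}/\theta^2$. Put $r=\Lambda\sqrt n$ and $B=r/\delta$. At time $s$, forecast the estimates by $\bar Z_q=z_q+M_s$.

Call $q\in I$ *crowded* if some third arm has a forecast within $3B$ of $\bar Z_q(a)$ or $\bar Z_q(b)$. Call $I$ *calm* if its crowded rounds have length at most $\delta n$. Calmness is determined at time $s$.

**Lemma 9.** *Condition on a history for which $I$ is calm. The increment of $M(a)-M(b)$ over $I$ lies in any given interval of width $6\Lambda\sqrt n/\lambda$ with probability at most $C\Lambda/\lambda$.*

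*Proof.* Work first on the conditional version of $\mathcal G$. There $\|Z_q-\bar Z_q\|_\infty\le r$ and the tied length is at most $\delta n$. By (4), the variation over $I$ is

$$V=\varepsilon\sum_{q\in I}(\mu_q^a+\mu_q^b)-Y+O(\delta n),\qquad Y=\varepsilon\sum_{q\in I}\mu_q^{i_q}\mathbb 1\{i_q\in\{a,b\}\}.$$

In particular $V\ge cn$.

Cut $I$ into blocks of length between $B/3$ and $B$. Entirely crowded blocks contribute at most $\delta n$ to $Y$. In any other block, the quantity

$$\min_{j\notin\{a,b\}}\bar Z_q(j)-\min\{\bar Z_q(a),\bar Z_q(b)\}$$

exceeds $3B$ in absolute value somewhere and varies by at most $B$. (For $K=2$ it is $+\infty$.) So it keeps its sign and stays above $2r$ in absolute value.

If the sign is negative, the block contributes nothing to $Y$. If it is positive, the leader is always $a$ or $b$. By (4), the contribution is then the increase of $m$ over the block, up to $O(r)$ and a constant times the tied length. This increase is within $2r$ of the increase of $\min_j\bar Z(j)$.

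There are $O(n/B)$ blocks, so $V$ is within $O(\delta n)$ of a number known at time $s$. Off $\mathcal G$ we still have $V\le4n$. The Heyde–Brown bound is therefore $C(\delta^2+1/n)^{1/5}\le C/\lambda$. The normal probability of the given interval is $O(\Lambda/\lambda)$. ∎

*Proof of Theorem 3.* Fix $t\geq1$ and $a\ne b$, and put $N=\varepsilon t$. We show that

$$\mathbb E\tau_{t+1}(a,b)\le\lambda^{15}/(\theta\sqrt N).\tag{6}$$

We may assume $N\ge\lambda^{15}/\theta^2$. Let $n_j=N\lambda^{-2j}$, and let $J$ be the last index with $n_J\ge\lambda^{13}/\theta^2$. Then $J\le10/\gamma$. Set $s_j=t-\lfloor n_j/\varepsilon\rfloor$ and $I_j=(s_j,s_{j+1}]$. Define

$$X_s=M_s(a)-M_s(b)+z_t(a)-z_t(b),\qquad E_j=\{|X_{s_j}|\le3\Lambda\sqrt{n_j}\}.$$

On $\mathcal G$, a tie in round $t+1$ implies all of $E_0,\dots,E_J$. If $I_j$ is calm (with $n=n_j$), Lemma 9 bounds the conditional probability of $E_{j+1}$ by $C\Lambda/\lambda$.

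Suppose instead that $\mathcal G$ and $E_j$ hold and $I_j$ is not calm. Put $G=5\Lambda\sqrt{n_j}/\delta$. For at least a fraction $\delta$ of the rounds $s\in I_j$, a third coordinate of $Z_s$ is within $G$ of $Z_s(a)$ or $Z_s(b)$. In these rounds we also have $|X_s|\le G$, and $X_s$ differs from $Z_s(a)-Z_s(b)$ by a fixed number of size at most $n_j\le G^2$. Lemma 8 and Markov's inequality give

$$\mathbb P(E_j,\ I_j\text{ not calm})\le C\Lambda^2\delta^{-2}\lambda^{-j}.$$

Here we used $\varepsilon s\ge N/2$ for $j\ge1$. The bound is trivial for $j=0$.

Split according to the last interval that is not calm, if there is one. Successive conditioning gives

$$\mathbb P\Big(\bigcap_jE_j\Big)\le\Big(\frac{C\Lambda}\lambda\Big)^J+\sum_{j<J}C\Lambda^2\lambda^{6-j}\Big(\frac{C\Lambda}\lambda\Big)^{J-j-1}\le(C\Lambda)^{J+2}\lambda^{7-J}.$$

Since $\lambda^{-J}\le\lambda^{7.5}/(\theta\sqrt N)$, this proves (6). Substituting (6) into Lemma 6, with the factor $2\theta$, proves the upper bound.

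For the lower bound, let all losses be $1$ for the first $\lfloor T/2\rfloor$ rounds, and let $N$ be the length of this period. During it, $D=Z(1)-Z(2)$ is a symmetric martingale. Its conditional variance is at least $\varepsilon/2$ in untied rounds. By (5) and the hypothesis, at least half of the rounds are untied in expectation.

At the end of the period we therefore have $\mathbb ED^2\ge N/4$, while Freedman's inequality gives $\mathbb ED^4\le CN^2$. The Paley–Zygmund inequality yields $\mathbb P(D\ge c\sqrt N)\ge c$.

Now lower the mean of arm 1 to $1/2$. Every later play of another arm costs $1/2$. Since $m$ rises by at most $2K\varepsilon$ per round, on the above event arm 1 remains a non-leader for $c\sqrt N/\varepsilon$ rounds. In each of these its probability is at most $1/2$. In every round another arm is played with probability at least $\varepsilon$. These two observations give the two terms. ∎

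### Real-Valued Losses

*Proof of Theorem 4.* We build a random sequence of independent losses. Some realization has regret at least as large as the random sequence.

Let $D=Z(1)-Z(2)$, so that arm 1 trails when $D>0$. By (4), the variance of $D$ in an untied round is governed by the second moment of the trailing arm's loss. We use three kinds of rounds:

- In *neutral* rounds both losses are $1$.
- In *shifts* the losses are $(1,0)$ or $(0,1)$, which moves the mean of $D$ by $\pm\varepsilon$ per round.
- In *gathering* rounds arm 1 has a Bernoulli$(\nu)$ loss and arm 2 has the constant loss $\nu$. *Mirrored* gathering exchanges the arms.

For small $\nu$, gathering lets positive values of $D$ diffuse and almost freezes negative values. Probability therefore accumulates at zero.

Until Step 4, the constants $c,C,R$ are absolute. We first choose a small rational $\zeta$, then a small $\nu$, then large $Q$ and $C_0$ with $Q$ and $\zeta Q^2$ integers. The constants in the theorem are chosen last. We write $o(1)$ for a quantity that the choices after $\zeta$ can make arbitrarily small, uniformly in the level and the starting state.

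**Construction.** A *cycle* of level 0 consists of neutral rounds of length $r_0^2$, where $r_0=C_0\ln T$. A *run* is a succession of cycles of one level. Let $v_k$ be the sum of $\varepsilon\mathbb E[(\ell_t^a)^2]$ over a cycle of level $k$, which will be the same for both arms. With $r=r_{k+1}=Q\sqrt{v_k}$, a cycle of level $k+1$ consists of:

1. a *long run* of $Q^2$ cycles of level $k$;
2. a shift by $-r$, followed by gathering of length $r^2/\nu$;
3. a *short run* of $\zeta Q^2$ cycles of level $k$;
4. a shift by $2r$, mirrored gathering of length $r^2/\nu$, and a shift by $-r$.

Round these lengths to whole rounds so that the shifts cancel and the two gatherings are equally long. The rounding errors are absorbed in $o(1)$.

By induction, $r_k^2\le v_k\le3r_k^2$, and a cycle has length at most $2v_k/\nu$. Both arms have the same expected loss over a cycle. Within it, $D$ stays within $2r_k$ of its martingale part, whose variation is at most $2v_k$.

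For a run, put $U=\mathbb E|D_{\rm end}|-\mathbb E|D_{\rm start}|\ge0$. Its *yield* is the sum of the values of $U$ over all level-0 cycles inside it. We prove that, for some $\kappa>0$, every run of level $k$ from every starting state satisfies

$$\text{yield}\ge(1+\kappa)^k(U-r_k).\tag{7}$$

This is immediate for $k=0$.

**Step 1: runs are nearly Gaussian.** Measure $D$ in units of $r_k$. Let $x_i$ be the starting points of the cycles in a run, and let $U(x)$ be the value of $U$ for one cycle started at $x$. Put $g(x)=(1+x^2)^{-3/2}$. If $\xi$ is the displacement over a cycle, Freedman's inequality gives

$$U(x)\le2\,\mathbb E(|\xi|-|x|)^+\le Cg(x)^4 .\tag{8}$$

Assume for now that $\mathbb E\xi^2\ge1/2$ from every state. By the Paley–Zygmund inequality, $\mathbb P(|\xi|\ge1/2)\ge c$. The second derivative of $\sqrt{1+x^2}$ is $g$, so a cycle raises the expectation of this function by at least $cg(x)$. Telescoping gives the first of the bounds

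$$\sum_i\mathbb Eg(x_i)\le C(U+1),\qquad\sum_i\mathbb P(|x_i|\le R)\ge c(U-1).\tag{9}$$

For the second, sum (8) to get $U\le C\sum_i\mathbb P(|x_i|\le R)+Cg(R)^3(U+1)$, and take $R$ large.

By Freedman's inequality, a cycle started at $x$ contains a tied round or a change of leader with probability at most $Cg(x)$. Otherwise its variation in the original units is $(1+o(1))v_k$, by (4). A run of $n$ cycles has $U\le C\sqrt n$. By (9), its variation $V\le2nv_k$ therefore satisfies

$$\mathbb E|V-nv_k|\le\big(C\sqrt n+o(1)n\big)v_k .$$

For $n\ge\zeta Q^2$, the Heyde–Brown bound puts the displacement within Kolmogorov distance $o(1)$ of $\mathcal N(0,nv_k)$.

The assumption $\mathbb E\xi^2\ge1/2$ holds at level 0 by (4) and (5). If it holds at level $k$, the variation of the long run alone gives it at level $k+1$. So it holds at all levels.

**Step 2: the gain in one cycle.** Consider a cycle of level $k+1$ started at $x$, in units of $r_{k+1}$. Let $U_1(x)$ and $U_2(x)$ be the values of $U$ for its long and short runs. We claim that

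$$U_1(x)\ge U(x)-C\zeta-o(1),\qquad U_2(x)\ge c\sqrt\zeta\,\mathbb 1\{|x|\le R\}.\tag{10}$$

Let $Y$ be the martingale part of $D$, started at $x$. Then $U(x)-U_1(x)$ is the increase of $\mathbb E|Y|$ after the long run.

The shifts have variation $o(1)$. In either gathering, rounds with $|Y|\le3/4$ are untied and their trailing arm has the constant loss $\nu$. Their total variation is at most $\nu+o(1)=o(1)$. Consequently, if $\varphi''$ vanishes outside $[-1/2,1/2]$, each shift or gathering changes $\mathbb E\varphi(Y)$ by at most $o(1)\|\varphi''\|_\infty$. Approximating $|y|$ uniformly by such functions shows that these phases change $\mathbb E|Y|$ by $o(1)$.

By Freedman's inequality, the short run started at $Y=y$ raises $\mathbb E|Y|$ by at most $C\sqrt\zeta\,g(y/\sqrt\zeta)$. This is at most $\varphi(y)+C\zeta$ for a smooth $\varphi\geq0$ supported in $[-1/2,1/2]$ with $\int\varphi\le C\zeta$. After the long run, $Y$ is within $o(1)$ of $\mathcal N(x,1)$, so $\mathbb E\varphi(Y)\le C\zeta+o(1)$. By the previous paragraph, this remains true when the short run begins. The first claim follows.

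For the second claim, let $|x|\le R$. With probability at least $c$, the first gathering starts with $D\in[0,1/4]$. Condition on such a start. During the gathering $D$ is a martingale, and tied rounds form an expected fraction $o(1)$ by (5). The negative part $D^-$ changes only in rounds that are tied or have $D<0$. Hence $\mathbb E(D^-)^2=o(1)$ at the end.

Let $s\in[0,1]$ be the elapsed fraction of the gathering. With $\Psi$ the standard normal distribution function, put

$$F(s,y)=2\Psi\big(y/\sqrt{1+\zeta-s}\big)-1 .$$

We have $\partial_sF+\frac12\partial_y^2F=0$, and $\partial_sF\le0$ for $y\le0$. The derivatives of $F$ are bounded in terms of $\zeta$.

In untied rounds, the variation per unit of $s$ is $1+o(1)$ if $D>0$ and $o(1)$ if $D<0$. In tied rounds it is at most $2$. The jumps are $o(1)$. Taylor's formula therefore gives

$$\mathbb EF(1,D_{\rm end})\le F(0,1/4)+o(1)\le0.2+o(1).$$

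Since $F(1,y)\ge0.68\cdot\mathbb 1\{y>\sqrt\zeta\}-y^-/\sqrt\zeta$, we obtain $\mathbb P(|D_{\rm end}|\le\sqrt\zeta)\ge1/2$.

From such a state, Step 1 shows that with probability at least $c$ the short run ends at distance at least $\sqrt\zeta$ on the other side of zero. Its displacement has mean zero, so it raises $\mathbb E|D|$ by at least $c\sqrt\zeta$. This proves (10).

**Step 3: induction.** Yields are nonnegative. By (7) at level $k$, the yield of the cycle in Step 2 is at least $(1+\kappa)^k(U_1(x)+U_2(x)-2/Q)^+$. Make $2/Q$ and the $o(1)$ in (10) smaller than $\zeta$. By (8), (10) and $\min\{\zeta,g^4\}\le\zeta^{3/4}g$,

$$(U_1(x)+U_2(x)-2/Q)^+\ge U(x)+c\sqrt\zeta\,\mathbb 1\{|x|\le R\}-C\zeta^{3/4}g(x).$$

Sum over a run of level $k+1$ and use (9). The right sides total at least

$$U+c\sqrt\zeta\,(U-1)-C\zeta^{3/4}(U+1)\ge(1+\kappa)(U-1),$$

where $\kappa=c\sqrt\zeta-C\zeta^{3/4}>0$ for small $\zeta$. This proves (7).

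**Step 4: regret.** The parameters $\zeta,\nu,Q,C_0$ are now fixed, and constants may depend on them. Take the largest $k$ for which $Q^2$ cycles of level $k$ fit into $T$ rounds. Use this run, followed by zero losses.

We have $c\sqrt{\varepsilon T}\le r_k\le(2Q)^kr_0$. The run starts at $D=0$, so Step 1 gives $U\ge2r_k$. With $\alpha=\ln(1+\kappa)/(2\ln(2Q))$, inequality (7) gives

$$\text{yield}\ge c\,(\varepsilon T/\ln^2T)^\alpha\sqrt{\varepsilon T}.$$

For $\eta\ge1$,

$$0\le\tfrac12\big(\tilde L(1)+\tilde L(2)\big)-\frac{|D|}{2\varepsilon}-\Phi(\tilde L)\le\frac{\ln2}\eta\le1 .$$

Hence a level-0 cycle contributes at least $U/(2\varepsilon)-1$ to $\mathbb E\sum_t\omega_t$. There are at most $\varepsilon T$ such cycles, and all other $\omega_t$ are nonnegative. Both arms have the same expected total loss, so (3) gives

$$\frac{R(T)}{1-2\varepsilon}\ge\frac{\text{yield}-\mathbb E|D_T|}{2\varepsilon}-\varepsilon T .$$

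When $\varepsilon T/\ln^2T$ is large, $\mathbb E|D_T|\le\sqrt{2\varepsilon T}$ is at most half of the yield. Finally, the constant sequence $(0,1)$ gives regret at least $\varepsilon T$. One of the two sequences proves the theorem. ∎

### Linear Regret

*Proof of Theorem 5.* (i) Give loss $1$ to the leader and $0$ to the other arm. The best arm has expected loss at most $T/2$. Let $P_t$ be the probability that the two estimates differ by more than $1/2$ before round $t$. The leader is played with probability at least $0.56$ on this event, and with probability in $[1/2,0.63]$ otherwise.

In the latter case, playing the leader raises its estimate by more than $3/2$, which creates a difference above $1/2$. Thus $P_{t+1}\ge(1-P_t)/2$ and $\sum_tP_t\ge(T-1)/3$. The regret is at least $0.06\,(T-1)/3$.

(ii) Start with losses $(1/4,1/4)$, after which the estimates differ by $\pm1/2$. Then alternate $(1,0)$ and $(0,1)$. Call a round an *escape* if the trailing arm is played and has loss $1$.

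Before the first escape, the nonzero changes of the difference alternate in sign and have size $1/(1-\varepsilon)+O(T^{-2})$. By induction, the difference stays within $1/4$ of $\pm1/2$, and the trailing arm has probability at most $\varepsilon'=\varepsilon+T^{-2}$.

During this period, if the leader is played in round $t-1\ge2$, then the leader of round $t$ has loss $1$. So an escape in a round $t\ge3$ requires two consecutive plays of the trailing arm. The probability of any escape is at most $\varepsilon'+T\varepsilon'^2\le0.1$ for large $T$.

The algorithm therefore loses at least $(0.9-2\varepsilon')(T-2)$ in expectation, while each arm loses at most $T/2+1$. ∎

## 5. Discussion

Against an oblivious adversary, EXP3++ does not need a vanishing learning rate to have polynomially sublinear regret. Exploration keeps its estimates accurate, and the remaining noise hides the ties. Because that noise depends on the algorithm's state, it protects less well than an independent perturbation: Theorems 3 and 4 show that the second moments of the losses change the exponent.

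We have not determined the exact exponent for general sequences. For two arms, $\eta=1$ and $\varepsilon=\beta_T$, it lies in $[3/4+\alpha/2,\,7/8]$, and our $\alpha$ is very small. We also do not know whether the exponent in Theorem 2 is tight, or whether Theorem 3 holds without a lower bound on the means when $\eta$ is constant.
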